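# Simultaneous minimax bounds for the nonparametric maximum likelihood estimator under unconditional convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\hat p_n$ be the maximum likelihood estimator over the densities on $[0,1]^d$ that obey a given positive lower bound and a given bound on the Hölder seminorm of order $t>d/2$. Let the true density range over a model of the same form with both bounds strictly tighter. We show that, on every finite set of wavelet coordinates, the error of $\hat p_n$ satisfies the exponential inequality of a parametric estimator. For non-integer $t$ we deduce that $\hat p_n$ is minimax simultaneously for all convex losses that are invariant under sign changes of the wavelet coefficients, up to one dilation constant that depends neither on the loss nor on $n$. For every $t>d/2$ we obtain a uniform central limit theorem over each pregaussian class with the same invariance, including Besov balls that are not Donsker. For Hölder models this proves a precise form of a conjecture of Nickl (2007) and answers a question of his. We also show that the conjecture fails in his own Sobolev models of integer order on the unit interval. There the maximum likelihood estimator misses the minimax rate in every $L^r$, $r>2$, by a power of $n$.

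**Keywords** Nonparametric maximum likelihood estimator · Minimax risk · Uniform central limit theorem · Plug-in property · Bernoulli processes

**Mathematics Subject Classification** 62G07 · 62C20 · 60F17 · 60E15

## 1 Introduction

Suppose that $X_1,\dots,X_n$ is a sample from a law $\mathbb P$ with density $p_0$, and that $\hat p_n$ maximizes the likelihood over a model $\mathcal P$. In a regular parametric model the maximum likelihood estimator (MLE) is asymptotically optimal for all bowl-shaped losses at once. In infinite dimensions different losses have different minimax rates, and the theory of the MLE has been built one loss at a time. Hellinger rates were obtained in [3,17,20]. Limit theorems at rate $\sqrt n$, uniform over certain Donsker classes, are given in [7,11,13,15]. Sup-norm rates are known under shape constraints, see for example [6], and for least squares over Lipschitz functions [14,21]. Local Hellinger bounds for mixtures were recently proved in [10].

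Nickl [13, Sect. 2.1] conjectured that these are instances of one phenomenon: when the bracketing integral of the model converges, the MLE should attain the minimax rate in "most (if not all) metrics". He also asked whether the MLE can converge at rate $\sqrt n$ uniformly over pregaussian classes that are not Donsker, where the empirical measure itself fails. This paper addresses both problems.

In Sect. 2 we take for $\mathcal P$ a Hölder ball of order $t>d/2$ of densities bounded away from zero. The true density ranges over a strictly smaller ball $\mathcal P_0$. Theorem 1 states that, for *every* finite set $I$ of wavelet indices, the squared error of $\hat p_n$ on the coordinates in $I$ is at most $C(|I|+z)/n$ with probability at least $1-e^{-z}$. Theorem 2 is the main result. It exhibits an explicit sequence $\Gamma_n$ of independent truncated Gaussian variables such that, for non-integer $t$,

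$$
E\,\Phi(c\,\Gamma_n)\le\inf_T\sup_{p_0\in\mathcal P_0}E\,\Phi(T-p_0)\le\sup_{p_0\in\mathcal P_0}E\,\Phi(\hat p_n-p_0)\le E\,\Phi(C\,\Gamma_n).
$$

This holds for every $n$ and every lower semicontinuous convex loss $\Phi$ that depends only on the absolute values of the wavelet coefficients. The constants depend neither on $n$ nor on $\Phi$. Theorem 3 gives the uniform central limit theorem over all pregaussian classes that are invariant under sign changes of the coefficients.

Two further results show that restrictions on the loss and on the model are both needed. By Proposition 1, no estimator is minimax for all seminorms. By Theorem 4, the MLE over the integer-order Sobolev balls of [13] is polynomially suboptimal in $L^r(0,1)$ for $2<r\le\infty$.

Section 3 derives consequences for particular losses and function classes. Section 4 contains the proofs.

### 1.1 Notation and definitions

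Let $\Omega=[0,1]^d$. Integrals without a domain are over $\Omega$, and $B(x,r)$ is the closed Euclidean ball intersected with $\Omega$. Write $t=m+\gamma$ with $m$ an integer and $0<\gamma\le1$, and set

$$
[f]=\max_{|\alpha|=m}\ \sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{|x-x'|^{\gamma}},\qquad \|f\|_{C^t}=\|f\|_\infty+[f].
$$

Taylor's formula and the equivalence of norms on polynomials give, for $x\in\Omega$, $0<r\le1$ and $|\alpha|\le m$,

$$
r^{|\alpha|}|\partial^\alpha f(x)|\le C\Big(r^{-d}\int_{B(x,r)}|f|+r^t[f]\Big). \tag{1}
$$

For a closed dyadic cube $Q\subseteq\Omega$, let $\ell_Q$ be its side length. Let $kQ$ be the concentric cube of side $k\ell_Q$, intersected with $\Omega$.

Fix a tensor-product basis of the boundary-corrected wavelets of [4], of class $C^{m+1}$ and with moments vanishing up to degree $m$; see also [9, Sect. 4.3]. Replace the finitely many scaling functions by an orthonormal basis of their span that contains the constant $1$, and delete that constant. This leaves an orthonormal basis $(\psi_\lambda)_{\lambda\in\Lambda}$ of the functions in $L^2(\Omega)$ with integral zero. We write $f_\lambda=\int f\psi_\lambda$. The set $\Lambda_j$ of indices at resolution level $j$ has cardinality of order $2^{jd}$.

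To $\lambda\in\Lambda_j$ we attach a dyadic cube $Q_\lambda$, with centre $x_\lambda$ and side $\ell_\lambda\asymp2^{-j}$, and we put

$$
a_\lambda=\ell_\lambda^{\,t+d/2}.
$$

This can be done so that the following standard properties hold.

- **(W1)** $\psi_\lambda$ vanishes off $3Q_\lambda$, and $\|\partial^\alpha\psi_\lambda\|_\infty\le C\ell_\lambda^{-d/2-|\alpha|}$ for $|\alpha|\le m+1$. Each cube is attached to at most $C$ indices.
- **(W2)** $|f_\lambda|\le Ca_\lambda\|f\|_{C^t}$.
- **(W3)** If $t$ is not an integer, then $\|\sum\theta_\lambda\psi_\lambda\|_{C^t}\le C\sup_\lambda|\theta_\lambda|/a_\lambda$.

An *unconditional convex loss* is a convex map $\Phi:\mathbb R^\Lambda\to[0,\infty]$ that is lower semicontinuous for coordinatewise convergence and invariant under all changes of signs of the coordinates. Such a map is nondecreasing in each $|x_\lambda|$, and $\Phi(x1_I)\uparrow\Phi(x)$ as the finite set $I$ increases to $\Lambda$. We write $\Phi(f)$ for $\Phi((f_\lambda))$. A class $\mathcal F\subseteq L^2(\Omega)$ is *unconditional* if it is stable under changes of signs of the coefficients $f_\lambda$.

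The empirical measure is $\mathbb P_n$, and $\mathbb G$ is the centred Gaussian process with covariance $\mathbb P(ff')-\mathbb Pf\,\mathbb Pf'$. A class $\mathcal F$ is *$\mathbb P$-pregaussian* if $\mathbb G$ has a version on $\mathcal F$ whose paths are bounded and uniformly continuous for its intrinsic distance. Convergence in law is denoted by $\rightsquigarrow$.

## 2 The MLE under unconditional losses

For $0<\zeta<1$ and $D>0$ consider the model

$$
\mathcal P(\zeta,D)=\Big\{p\in C^t(\Omega):\ \int p=1,\ \ p\ge\zeta,\ \ [p]\le D\Big\}.
$$

It is convex. By (1) it is bounded in $C^t$, and it is compact for the sup-norm. Hence $\mathbb P_n\log p$ has a measurable maximizer over it, as in [13, Sect. 4.2.1].

**Condition 1** *Let $t>d/2$, $0<\zeta<\zeta_0<1$ and $0<D_0<D$. The estimator $\hat p_n$ is any measurable maximizer of $\mathbb P_n\log p$ over $\mathcal P=\mathcal P(\zeta,D)$. The observations are i.i.d. with density $p_0\in\mathcal P_0=\mathcal P(\zeta_0,D_0)$.*

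The gap between $\mathcal P_0$ and $\mathcal P$ is the uniform version of the internality assumption in [13, Condition 1.2]. Unless stated otherwise, positive constants $c,C$ depend only on $d,t,\zeta,\zeta_0,D,D_0$ and the wavelet basis. They may change from line to line.

**Theorem 1** *Assume Condition 1. For all $n\ge1$, all $p_0\in\mathcal P_0$ and all finite $I\subseteq\Lambda$,*

$$
E\exp\Big(cn\sum_{\lambda\in I}(\hat p_n-p_0)_\lambda^2\Big)\le e^{C|I|}. \tag{2}
$$

This is the bound one would expect if only the $|I|$ coefficients in $I$ were unknown. The set $I$ may mix arbitrary scales and locations.

Let $(g_\lambda)$ be independent standard normal variables, and define $\Gamma_n\in\mathbb R^\Lambda$ by

$$
\Gamma_{n,\lambda}=\min\big(a_\lambda,\ |g_\lambda|/\sqrt n\big).
$$

**Theorem 2** *Assume Condition 1. There are constants $c,C$ such that the following holds for every $n\ge1$ and every unconditional convex loss $\Phi$.*

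1. *We have $\ \sup_{p_0\in\mathcal P_0}E\,\Phi(\hat p_n-p_0)\le E\,\Phi(C\Gamma_n)$.*
2. *If $t$ is not an integer, then $\ \inf_T\sup_{p_0\in\mathcal P_0}E\,\Phi(T-p_0)\ge E\,\Phi(c\Gamma_n)$. The infimum is over all estimators $T$ of the coefficient sequence of $p_0$.*

*In particular, for non-integer $t$,*

$$
\sup_{p_0\in\mathcal P_0}E\,\Phi\big(\tfrac cC(\hat p_n-p_0)\big)\le\inf_T\sup_{p_0\in\mathcal P_0}E\,\Phi(T-p_0). \tag{3}
$$

The competitor $T$ in (3) may be designed for the loss $\Phi$, and $\Phi$ may change with $n$. The MLE involves neither $\Phi$ nor the wavelet basis, so the theorem applies to the same estimator for every basis of the kind described in Sect. 1.1.

We next consider the process $\hat\nu_n(f)=\sqrt n\int f\,(\hat p_n-p_0)$.

**Theorem 3** *Assume Condition 1. If $\mathcal F\subseteq L^2(\Omega)$ is unconditional and $\mathbb P$-pregaussian, then $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

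Pregaussianity is necessary for a tight limit to exist. Among unconditional classes, therefore, no envelope, entropy or approximation condition has to be added to it.

Some restriction on the loss is unavoidable, whatever the estimator. For each $f\in L^2$, the sample mean estimates $\int fp_0$ with mean squared error at most $C\|f\|_2^2/n$. An estimator that was minimax up to one constant for all squared seminorms would thus satisfy the hypothesis of the next statement, which is a variant of an observation of Bickel and Ritov [2].

**Proposition 1** *Let $\mathcal P_0$ be as in Condition 1. Suppose that $L^2$-valued estimators $T_n$ satisfy $E(\int f(T_n-p_0))^2\le A\|f\|_2^2/n$ for all $f\in L^2$, all $p_0\in\mathcal P_0$ and all $n$. Then, for $p_0=1$, some $c_A>0$ and all large $n$,*

$$
E\|T_n-p_0\|_2^2\ge c_A\,n^{-1+d/(2t)}.
$$

*This is of larger order than the minimax rate $n^{-1+d/(2t+d)}$.*

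The model also matters. For an integer $t\ge1$ let $\|f\|_{t,2}=\sum_{\alpha\le t}\|\partial^\alpha f\|_{L^2(0,1)}$. The model of [13] is the set $\mathcal P^W$ of densities on $(0,1)$ with $p\ge\zeta$ and $\|p\|_{t,2}\le D$.

**Theorem 4** *Let $t\ge1$ be an integer, let $0<\zeta<1<D$, and let $\tilde p_n$ be the MLE over $\mathcal P^W$. There is a fixed density $p_0$ with $\inf p_0>\zeta$ and $\|p_0\|_{t,2}<D$ such that, for every $2<r\le\infty$ and with $t_r=t-1/2+1/r$,*

$$
\Pr\Big(\|\tilde p_n-p_0\|_r\ge n^{-t_r/(2t+1)}(\log n)^{-2}\Big)\to1 .
$$

The set $\mathcal P^W$ is bounded in $B^{t_r}_{r,\infty}$. A wavelet projection estimator therefore has $L^r$-risk $O((\log n/n)^{t_r/(2t_r+1)})$ uniformly over it [9, Sect. 5.1]. Since $t_r<t$, the MLE loses a power of $n$, although the bracketing integral of $\mathcal P^W$ converges.

### 2.1 Discussion

The method of [13], which builds on [19], moves $\hat p_n$ a little towards $p_0$. This frees some room in the constraint and bounds the score at $\hat p_n$ in all smooth directions. For a single wavelet of the critical scale $n^{-1/(2t+d)}$, the resulting bound exceeds $n^{-1/2}$ by the factor $n^{d/(2t+d)}$. The argument cannot exclude that the whole effect of the constraint falls on that one wavelet.

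We move towards $p_0$ only locally, using a smooth weight whose width is determined by the data. Local perturbations that exploit a strictly smaller Lipschitz constant of the truth were used by Schmidt-Hieber and Zamolodtchikov [14], and the approach was extended by Peng [21]; a related argument for mixtures is in [10]. These are the closest precedents for our first step, a pointwise bound on $\hat p_n-p_0$. Pointwise bounds do not detect the cancellation that is needed for coarse wavelets and weak norms. For that we bound the *score* locally, and we control the exceptional regions jointly over all scales. The passage from Theorem 1 to general losses uses the Bernoulli theorem of Bednorz and Latała [1].

Near-minimaxity across the Besov and Triebel scales is well known for wavelet shrinkage [5]. Limit theorems over certain pregaussian non-Donsker classes are known for kernel estimators [8,22]. Those estimators are explicit functions of the empirical measure. We are not aware of an earlier result of either kind for an MLE without a sieve, or of a bound like (3) for such an estimator.

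## 3 Some implications of Theorems 2 and 3

### 3.1 Minimax rates in norms

Applying (3) to $\Phi=\|\cdot\|^k$ gives the following.

**Corollary 1** *Assume Condition 1 with non-integer $t$. For every lower semicontinuous unconditional seminorm on $\mathbb R^\Lambda$ (infinite values allowed), every $k\ge1$ and every $n$,*

$$
\sup_{p_0\in\mathcal P_0}\big(E\|\hat p_n-p_0\|^k\big)^{1/k}\le C\inf_T\sup_{p_0\in\mathcal P_0}\big(E\|T-p_0\|^k\big)^{1/k}.
$$

*The constant does not depend on the seminorm, on $k$ or on $n$.*

As an example, take the Besov sequence norms with $1\le r,q\le\infty$,

$$
\|x\|_{s,r,q}=\Big\|\Big(2^{j(s+d/2-d/r)}\|(x_\lambda)_{\lambda\in\Lambda_j}\|_{\ell^r}\Big)_j\Big\|_{\ell^q}.
$$

**Corollary 2** *Assume Condition 1 and $n\ge2$. Then $\sup_{\mathcal P_0}E\|\hat p_n-p_0\|_{s,r,q}$ is at most a constant, depending also on $s,r,q$, times the entry in the table below. For non-integer $t$ every entry is the minimax rate.*

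| | $r<\infty$ | $r=\infty$ |
|---|---|---|
| $-d/2<s<t$ | $n^{-(t-s)/(2t+d)}$ | $(\log n/n)^{(t-s)/(2t+d)}$ |
| $s=-d/2$ | $n^{-1/2}(\log n)^{1/q}$ | $n^{-1/2}(\log n)^{1/2+1/q}$ |
| $s<-d/2$ | $n^{-1/2}$ | $n^{-1/2}$ |

Several norms that are not unconditional are covered as well. On functions with integral zero, and up to constants, the $L^r$-norm lies between $\|\cdot\|_{0,r,\infty}$ and $\|\cdot\|_{0,r,1}$. So the first row with $s=0$ applies to every $L^r$, including $L^1$ and $L^\infty$. Likewise the bounded Lipschitz distance lies between $\|\cdot\|_{-1,1,\infty}$ and $\|\cdot\|_{-1,1,1}$. This gives the rate $n^{-1/2}$ for $d=1$ and $n^{-(t+1)/(2t+d)}$ for $d\ge3$.

### 3.2 The plug-in property beyond Donsker classes

**Corollary 3** *Assume Condition 1. Let $\mathcal F$ be a bounded subset of $B^s_{r,q}(\Omega)$ with $s>d/2$ and $1\le r,q\le\infty$. Then $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

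For $d/2<s<d$, the unit ball of $B^s_{1,\infty}$ contains smooth bumps of width $\ell$ and height $c\ell^{s-d}$ at every location. Centring them at $X_1$ and letting $\ell\to0$ shows that the empirical process is unbounded on this ball for every sample. The MLE nevertheless satisfies the central limit theorem over it. This answers the question of [13] for Hölder models.

For $d=1$ the corollary covers classes of bounded variation. It thus gives Donsker's theorem for the distribution function of $\hat p_n$.

### 3.3 Remarks

1. (*Internality*) The constants depend on $D-D_0$ and $\zeta_0-\zeta$. Nothing is claimed for $p_0$ on the boundary of $\mathcal P$. To obtain (3) over a given Hölder ball, one maximizes the likelihood over a strictly larger one.
2. (*Integer $t$*) The only use of $t\notin\mathbb N$ is (W3) in the lower bound. All upper bounds and limit theorems hold for integer $t>d/2$. We do not assert (3) in that case.
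3. (*Form of the constraint*) The proof uses that $[p]\le D$ is a family of linear inequalities, each involving two points. We make no claim for balls of other equivalent norms.

## 4 Proofs and preliminary results

Write $\xi=\mathbb P_n-\mathbb P$ and $\xi_\lambda=\xi(\psi_\lambda)$. Densities in $\mathcal P$ are uniformly bounded, so $E\xi_\lambda^2\le C/n$. Their reciprocals are uniformly bounded in $C^t$.

### 4.1 Bounds for the empirical process

We use Talagrand's inequality in the following form [9, Theorem 3.3.9]. Let $Z=\sup|\xi(u)|$, the supremum being over a sup-norm separable class with $\|u\|_\infty\le b$ and $\mathbb Pu^2\le V$. Then

$$
\Pr\big(Z\ge2EZ+C\sqrt{Vz/n}+Cbz/n\big)\le e^{-z}\qquad(z>0). \tag{4}
$$

For a dyadic cube $Q$ put $v_Q=\ell_Q^{2t+d}$ and

$$
\mathcal U(Q)=\{u\in C^t:\ u=0\text{ off }3Q,\ \|u\|_\infty\le\ell_Q^t,\ [u]\le1\},\qquad N(Q)=\sup_{u\in\mathcal U(Q)}|\xi(u)|.
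$$

Set $N_0=N(\Omega)$, so that $N(Q)\le N_0$ for all $Q$.

**Lemma 1**

1. *$EN(Q)\le C(v_Q/n)^{1/2}$ and $E\exp(cnN_0^2)\le C$.*
2. *For each $\varepsilon\in(0,1)$ there are $H,c_\varepsilon>0$ with the following property. If $\mathcal A$ is a finite family of dyadic cubes with $nv_Q\ge H$ and with pairwise disjoint $3Q$, then*
$$
\Pr\big(N(Q)>\varepsilon v_Q\text{ for all }Q\in\mathcal A\big)\le\exp\Big(-c_\varepsilon n\sum_{Q\in\mathcal A}v_Q\Big).
$$
3. *For finite $I\subseteq\Lambda$, $\ E\exp\big(cn\sum_{\lambda\in I}\min(|\xi_\lambda|,a_\lambda)^2\big)\le e^{C|I|}$.*

*Proof* For $u\in\mathcal U(Q)$ the wavelet series converges uniformly, so $\xi(u)=\sum u_\lambda\xi_\lambda$. At a scale $\ell\le\ell_Q$, at most $C(\ell_Q/\ell)^d$ wavelets meet $3Q$, and $|u_\lambda|\le C\ell^{t+d/2}$. At a scale $\ell>\ell_Q$, at most $C$ wavelets do, and $|u_\lambda|\le C\ell_Q^{t+d}\ell^{-d/2}$. Summing over dyadic $\ell$ and using $t>d/2$ gives the bound on $EN(Q)$. The bounded differences inequality then gives the bound for $N_0$.

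For Part 2, let $V=\sum_{\mathcal A}v_Q$ and $Z=\sum_{\mathcal A}N(Q)$. Then $Z$ is the supremum of $|\xi(u)|$ over $u=\sum u_Q$ with $u_Q\in\mathcal U(Q)$. These functions satisfy $\|u\|_\infty\le1$ and $\mathbb Pu^2\le CV$. Part 1 gives $EZ\le CV/\sqrt H$. Apply (4) with $H$ large and $z=c\varepsilon^2nV$.

For Part 3, let $I$ be non-empty and put $y_\lambda=\operatorname{sgn}(\xi_\lambda)\min(|\xi_\lambda|,a_\lambda)$ for $\lambda\in I$. If $|y|\ge s$, then $\theta=sy/|y|$ satisfies $|\theta_\lambda|\le a_\lambda$, $|\theta|=s$ and $\sum\theta_\lambda\xi_\lambda\ge s^2$. Apply (4) to the class of all $\sum_I\theta_\lambda\psi_\lambda$ with $|\theta_\lambda|\le a_\lambda$ and $|\theta|\le s$. For this class $b\le C$, $V\le Cs^2$ and $EZ\le Cs\sqrt{|I|/n}$. We get $\Pr(|y|\ge s)\le e^{-cns^2}$ whenever $ns^2\ge C|I|$, and integration finishes the proof. □

### 4.2 Local perturbations of the MLE

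For $y\in\Omega$ and $r>0$ define the weight

$$
w_{y,r}(x)=\big(1+|x-y|^2/r^2\big)^{-(4t+d+1)/2}.
$$

Let $p\in\mathcal P$, $\delta=p-p_0$ and $K\ge1$. Call $R:\Omega\to(0,1]$ a *$K$-gauge* for $\delta$ if it is $\frac12$-Lipschitz and $|\delta|\le(R/K)^t$.

Let $R$ be a $K$-gauge and let $w=w_{y,r}$ with $r\ge R(y)$. Then $R(x)\le r+|x-y|/2$. Differentiating $w$, and applying (1) with radius $R(x)/K$, we find

$$
|\partial^\alpha w|\le CwR^{-|\alpha|}\quad(|\alpha|\le m+1),\qquad|\partial^\alpha\delta|\le C(R/K)^{t-|\alpha|}\quad(|\alpha|\le m). \tag{5}
$$

On $B(x,R(x))$ we have $R\asymp R(x)$, and hence $w\asymp w(x)$ by the first bound. None of these constants depends on $K$.

The next lemma says that moving towards $p_0$ with weight $w$ respects the Hölder constraint and leaves room for a further local perturbation.

**Lemma 2** *There are constants $K\ge1$ and $\kappa>0$ with the following property. Let $R$ be a $K$-gauge for $\delta=p-p_0$, and let $w=w_{y,r}$ with $r\ge R(y)$. Let $u\in C^t$ satisfy $[u]\le1$ and vanish off $B(y,2\sqrt d\,r)$. Then $v=\kappa u-w\delta$ satisfies $[p+sv]\le D$ for all small $s>0$.*

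*Proof* The seminorm $[f]$ is the supremum of the linear functionals

$$
\Delta f=\frac{\partial^\alpha f(x)-\partial^\alpha f(x')}{|x-x'|^\gamma},\qquad|\alpha|=m,\ x\ne x'.
$$

Put $\eta=(D-D_0)/4$. If $\Delta p\le D-\eta$, then $\Delta(p+sv)\le D$ as soon as $s[v]\le\eta$. It therefore suffices to show that $\Delta v\le0$ whenever $\Delta p>D-\eta$.

In that case $\Delta\delta>3\eta$. By (5),

$$
3\eta|x-x'|^\gamma\le CK^{-\gamma}\big(R(x)+|x-x'|\big)^\gamma .
$$

For large $K$ this forces $|x-x'|\le R(x)$.

Now expand $\partial^\alpha(w\delta)$ by Leibniz' rule. The difference quotient of the term $w\,\partial^\alpha\delta$ differs from $w(x)\Delta\delta$ by at most

$$
\frac{|w(x)-w(x')|\,|\partial^\alpha\delta(x')|}{|x-x'|^\gamma}\le CK^{-\gamma}w(x).
$$

Each other term is a multiple of $\partial^\beta w\,\partial^{\alpha-\beta}\delta$ with $\beta\neq0$. By (5) its gradient on $B(x,R(x))$ is at most $CK^{-\gamma}w(x)R(x)^{\gamma-1}$, so its difference quotient is at most $CK^{-\gamma}w(x)$. For large $K$ we conclude that $\Delta(w\delta)\ge2\eta w(x)$.

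Finally, $\Delta u=0$ unless $x$ or $x'$ lies in $B(y,2\sqrt d\,r)$, and in that case $w(x)\ge c$. Thus $|\Delta u|\le Cw(x)$, and $\Delta v\le0$ for small $\kappa$. □

Fix this $K$. From now on $\delta=\hat p_n-p_0$. Define the score and the constant $\tau$ by

$$
S(v)=\mathbb P_n\Big(\frac{v-\int v}{\hat p_n}\Big),\qquad\tau=\mathbb P_n(1/\hat p_n)-1=-S(\hat p_n).
$$

Substituting $\mathbb P_n=\xi+\mathbb P$ gives

$$
S(v)=\xi(v/\hat p_n)-\int v\delta/\hat p_n-\tau\int v. \tag{6}
$$

In particular, with $v=\hat p_n\psi_\lambda$,

$$
\delta_\lambda-\xi_\lambda=-S(\hat p_n\psi_\lambda)-\tau\,(\hat p_n)_\lambda . \tag{7}
$$

Since $\hat p_n-s\delta\in\mathcal P$ for $0\le s\le1$, we have $S(\delta)\ge0$. By (6),

$$
S(\delta)+c\|\delta\|_2^2\le\xi(\delta/\hat p_n)\le CN_0. \tag{8}
$$

By (1), $\|\delta\|_\infty$ is therefore as small as we please on the event $\{N_0\le c_0\}$, provided the constant $c_0$ is small. In particular we may assume $\inf\hat p_n>\zeta$ on this event. Adding a constant does not change $[\,\cdot\,]$, so maximality gives, on this event,

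$$
S(v)\le0\quad\text{whenever }[\hat p_n+sv]\le D\text{ for all small }s>0. \tag{9}
$$

Taking $v=\pm(D-D_0)u-\delta$ with $[u]\le1$, as in [13], yields the global bounds

$$
|S(u)|\le C[u]\,S(\delta)\quad(u\in C^t),\qquad|\tau|\le CS(\delta)\le CN_0. \tag{10}
$$

To localize them, let $\varepsilon\in(0,1)$, take $H$ from Lemma 1, and put $h=(H/n)^{1/(2t+d)}$. Call a dyadic cube $Q$ *bad* if $\ell_Q\ge h$ and $N(Q)>\varepsilon v_Q$. Define the $\frac12$-Lipschitz function

$$
\sigma(x)=\max\Big\{h,\ (N_0/\varepsilon)^{1/t},\ \max_{Q\text{ bad}}\big(2\ell_Q-\tfrac12\operatorname{dist}(x,Q)\big)\Big\}. \tag{11}
$$

Also put

$$
\phi_\lambda(x)=(1+|x-x_\lambda|/\ell_\lambda)^{-d-1},\qquad G_\lambda(s)=\ell_\lambda^{2t}\min(1,s/\ell_\lambda)^{4t}.
$$

**Lemma 3** *The constants $\varepsilon$ and $c_0$ can be chosen so that, if $h\le\frac12$ and $N_0\le c_0$, then for every $\lambda\in\Lambda$*

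$$
\delta_\lambda^2\le C\Big(\min(|\xi_\lambda|,a_\lambda)^2+N_0^2a_\lambda^2+\int\phi_\lambda(x)\,G_\lambda(\sigma(x))\,dx\Big). \tag{12}
$$

*Proof* We fix $\varepsilon$ in Step 2. The constants in Steps 1 and 2 do not depend on $\varepsilon$, $H$ or $c_0$.

A bad cube has $v_Q<N_0/\varepsilon$. So, given $\varepsilon$, we can choose $c_0$ so small that $\sigma\le\frac12$, that $K\|\delta\|_\infty^{1/t}\le\frac12$, and that (9) holds. Set

$$
M=\max_x\big(K|\delta(x)|^{1/t}-\sigma(x)\big)_+,\qquad R=\sigma+M.
$$

Then $R$ is a $K$-gauge for $\delta$.

*Step 1.* We claim that, for $w$ and $u$ as in Lemma 2,

$$
|S(u)|+\int w\delta^2\le C\varepsilon\int wR^{2t}. \tag{13}
$$

Lemma 2 applied to $\pm u$, together with (9), gives $\kappa|S(u)|\le S(w\delta)$. By (6),

$$
\kappa|S(u)|+c\int w\delta^2\le|\xi(w\delta/\hat p_n)|+|\tau|\int w|\delta|.
$$

The last term is of the required size, since $|\tau|\le CN_0\le C\varepsilon R^t$ and $|\delta|\le R^t$.

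For the other term, use Vitali's covering lemma to choose points $z_i$, with $R_i=R(z_i)$, such that the balls $B(z_i,R_i/10)$ are disjoint and the balls $B(z_i,R_i/2)$ cover $\Omega$. There are finitely many, because $R\ge h$. Intersecting balls $B(z_i,R_i)$ have comparable radii, so these balls have bounded overlap. Hence there is a smooth partition of unity $(\chi_i)$ on $\Omega$ with $\chi_i=0$ off $B(z_i,R_i)$ and $|\partial^\alpha\chi_i|\le CR_i^{-|\alpha|}$ for $|\alpha|\le m+1$.

Let $Q_i\ni z_i$ be a dyadic cube with $R_i\le\ell_{Q_i}<2R_i$. It is not bad, since otherwise $\sigma(z_i)\ge2\ell_{Q_i}>R_i$. As $\ell_{Q_i}\ge h$, this means $N(Q_i)\le\varepsilon v_{Q_i}$. Leibniz' rule, (5) and $[\delta]\le2D$ show that $\chi_iw\delta/\hat p_n\in Cw(z_i)\,\mathcal U(Q_i)$. Therefore

$$
|\xi(w\delta/\hat p_n)|\le C\varepsilon\sum_iw(z_i)R_i^{2t+d}\le C\varepsilon\int wR^{2t},
$$

which proves (13).

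*Step 2.* We show that $M=0$. Suppose that $M>0$, with the maximum attained at $y$. Put $r=R(y)=K|\delta(y)|^{1/t}$ and $w=w_{y,r}$. Apply (1) at $y$, with $\alpha=0$ and with radius a small fixed multiple of $r/K$. The Cauchy–Schwarz inequality then gives

$$
\int w\delta^2\ge c\,(r/K)^{2t+d}.
$$

On the other hand, $R(x)\le r+|x-y|$ implies $\int wR^{2t}\le Cr^{2t+d}$. For small $\varepsilon$ these two bounds contradict (13) with $u=0$. We fix such an $\varepsilon$. Then $R=\sigma$.

*Step 3.* Write $\ell=\ell_\lambda$. By (W2) we always have $|\delta_\lambda|\le Ca_\lambda$. If $\ell<\sigma(x_\lambda)$, then $\sigma\ge\ell/2$ on $B(x_\lambda,\ell)$. The integral in (12) is then at least $ca_\lambda^2$, and (12) follows.

If $\ell\ge\sigma(x_\lambda)$, apply (13) with $w=w_{x_\lambda,\ell}$ and $u=ca_\lambda\hat p_n\psi_\lambda$. This $u$ is admissible by (W1). Together with (7), (10) and (W2) we get

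$$
|\delta_\lambda-\xi_\lambda|\le Ca_\lambda^{-1}\int w\sigma^{2t}+CN_0a_\lambda .
$$

We have $\int w\le C\ell^d$ and $\sigma(x)/\ell\le(1+|x-x_\lambda|/\ell)\min(1,\sigma(x)/\ell)$. So, by Cauchy–Schwarz,

$$
\Big(a_\lambda^{-1}\int w\sigma^{2t}\Big)^2\le C\ell^{2t}\int w\,(\sigma/\ell)^{4t}\le C\int\phi_\lambda G_\lambda(\sigma).
$$

This proves (12) when $|\xi_\lambda|\le a_\lambda$. When $|\xi_\lambda|>a_\lambda$, it follows from $|\delta_\lambda|\le Ca_\lambda$. □

### 4.3 Proofs for Sect. 2

#### 4.3.1 Proof of Theorem 1

Let $I$ be non-empty. The function $G_\lambda$ is nondecreasing, and $G_\lambda(2s)\le CG_\lambda(s)$. Moreover, for all $x\in\Omega$ and $s>0$,

$$
\sum_{\lambda\in\Lambda}\phi_\lambda(x)G_\lambda(s)\le Cs^{2t},\qquad G_\lambda(s)\int\phi_\lambda\le Cs^{2t+d}. \tag{14}
$$

For the first bound, the $\phi_\lambda(x)$ of any one scale sum to at most $C$, and $\sum_\ell\min(\ell^{2t},s^{4t}\ell^{-2t})\le Cs^{2t}$ over dyadic $\ell$. The second follows from $\int\phi_\lambda\le C\ell_\lambda^d$ and $4t\ge2t+d$.

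Go through the finitely many bad cubes in order of decreasing size, breaking ties in a fixed way. Keep $Q$ if $3Q$ is disjoint from the triples of the cubes already kept, and let $\mathcal B$ be the resulting family.

Suppose that the maximum in (11) at $x$ is attained by a bad cube $Q'$. Then $\operatorname{dist}(x,Q')<4\ell_{Q'}$. Some $Q\in\mathcal B$ has $\ell_Q\ge\ell_{Q'}$ and $3Q\cap3Q'\ne\emptyset$. For this $Q$ we have $x\in15Q$ and $\sigma(x)\le2\ell_Q$. Consequently, at every $x$,

$$
G_\lambda(\sigma(x))\le G_\lambda(h)+G_\lambda\big((N_0/\varepsilon)^{1/t}\big)+C\sum_{Q\in\mathcal B}G_\lambda(\ell_Q)1_{15Q}(x).
$$

Define the non-random numbers $e_Q=\sum_{\lambda\in I}G_\lambda(\ell_Q)\int_{15Q}\phi_\lambda$. By (14),

$$
e_Q\le Cv_Q,\qquad\sum_{Q:\ \ell_Q=s}e_Q\le C|I|\,s^{2t+d}. \tag{15}
$$

Sum (12) over $I$. Use $\sum a_\lambda^2<\infty$, the second bound in (14) for the term with $h$, and the first bound for the term with $N_0$. This gives

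$$
\sum_{\lambda\in I}\delta_\lambda^2\le C\Big(\frac{|I|}n+N_0^2+\sum_{\lambda\in I}\min(|\xi_\lambda|,a_\lambda)^2+\sum_{Q\in\mathcal B}e_Q\Big). \tag{16}
$$

If $h>\frac12$ or $N_0>c_0$, then $|I|/n+N_0^2\ge c$, while $\|\delta\|_2\le C$. So (16) holds for every sample.

It remains to treat the last sum. By (15) we can choose a constant $b>0$ such that, for all $Q$,

$$
y_Q:=e^{bne_Q}-1\le bne_Q\,e^{c_\varepsilon nv_Q/2}.
$$

Part 2 of Lemma 1 gives $\Pr(\mathcal A\subseteq\mathcal B)\le\prod_{Q\in\mathcal A}e^{-c_\varepsilon nv_Q}$ for every finite family $\mathcal A$. Expanding $\prod_{Q\in\mathcal B}(1+y_Q)$, we obtain

$$
\begin{aligned}
E\exp\Big(bn\sum_{Q\in\mathcal B}e_Q\Big)&=\sum_{\mathcal A}\Pr(\mathcal A\subseteq\mathcal B)\prod_{Q\in\mathcal A}y_Q\le\prod_Q\big(1+y_Qe^{-c_\varepsilon nv_Q}\big)\\
&\le\exp\Big(C|I|\sum_{s\text{ dyadic}}ns^{2t+d}e^{-c_\varepsilon ns^{2t+d}/2}\Big)\le e^{C|I|}.
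\end{aligned}
$$

Now (2) follows from (16), Parts 1 and 3 of Lemma 1, and Hölder's inequality. □

#### 4.3.2 Proof of Theorem 2

Let $\omega$ be a vector of independent random signs and $g$ a standard Gaussian vector in $\mathbb R^k$. Call a random vector $Y$ *subgaussian* if $Ee^{\langle u,Y\rangle}\le e^{|u|^2/2}$ for all $u$. We use two known theorems, in which $L$ denotes a universal constant and $U\subset\mathbb R^k$ is finite.

- *Subgaussian comparison* [16]: if $Y$ is subgaussian, then $E\max_U\langle u,Y\rangle\le L\,E\max_U\langle u,g\rangle$.
- *Bernoulli theorem* [1]: there are sets $U_1,U_2$ with $U\subseteq U_1+U_2$ such that both $\sup_{U_1}\|u\|_{\ell^1}$ and $E\sup_{U_2}\langle u,g\rangle$ are at most $L\,E\max_U\langle u,\omega\rangle$.

The next lemma combines them with the tensorization argument of Liu [12], in the way van Handel [18] does for Gaussian vectors. We claim no novelty for it; see also [23] on convex order for Rademacher series.

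**Lemma 4** *Let $Y$ be subgaussian with $\max_i|Y_i|\le1$. Then $E\Psi(Y)\le E\Psi(L\omega)$ for every lower semicontinuous convex $\Psi:\mathbb R^k\to[0,\infty]$, where $L$ is universal.*

*Proof* Use boundedness on $U_1$ and subgaussian comparison on $U_2$. With a new universal $L$, this gives

$$
E\max_U\langle u,Y\rangle\le L\,E\max_U\langle u,\omega\rangle. \tag{17}
$$

By monotone convergence we may assume $\Psi(x)=\max_{u\in U}(\langle u,x\rangle+b_u)$ with $U$ finite. Let $\mu$ be the law of a maximizer at $x=Y$. Let $W(Y)$ be the supremum of $E\langle Z,Y\rangle$ over all couplings of $Y$ with a variable $Z$ of law $\mu$.

Choose $u_1,u_2,\ldots\in U$ whose empirical distributions converge to $\mu$, and let $Y^1,Y^2,\dots$ be independent copies of $Y$. By Birkhoff's theorem on doubly stochastic matrices,

$$
\frac1J\max_\pi\sum_{i\le J}\langle u_{\pi(i)},Y^i\rangle,
$$

with the maximum over permutations, is the optimal coupling value of the two empirical distributions. All variables are bounded, so its expectation tends to $W(Y)$ as $J\to\infty$. The same holds with $\omega$ in place of $Y$.

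The vector $(Y^1,\dots,Y^J)$ satisfies the hypotheses of the lemma. Applying (17) to it and letting $J\to\infty$ yields $W(Y)\le W(L\omega)$. Hence

$$
E\Psi(Y)\le W(Y)+\int b_u\,d\mu(u)\le W(L\omega)+\int b_u\,d\mu(u)\le E\Psi(L\omega).\qquad\square
$$

*Proof of Part 1* By monotone convergence it suffices to treat losses that depend on a finite set $I$ of coordinates.

With $c$ as in (2), all real $u,x$ satisfy

$$
\cosh(ux)\le e^{Cu^2}\big(1+Cu^2e^{cx^2}\big).
$$

For $|u|\le1$ this follows from $\cosh(ux)\le1+u^2\cosh x$, and for $|u|>1$ from $|ux|\le cx^2+u^2/(4c)$.

Put $Z_\lambda=\sqrt n\,\omega'_\lambda\delta_\lambda$, where the $\omega'_\lambda$ are independent random signs, independent of the sample. Expand the product below and apply Theorem 1 to each subset of $I$:

$$
Ee^{\langle u,Z\rangle}=E\prod_{\lambda\in I}\cosh(u_\lambda\sqrt n\,\delta_\lambda)\le e^{C|u|^2}\sum_{J\subseteq I}\prod_{\lambda\in J}Cu_\lambda^2\le e^{C'|u|^2}.
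$$

Let $I'=\{\lambda\in I:na_\lambda^2\ge1\}$ and $k_\lambda=\lceil na_\lambda^2\rceil$. For a small constant $c_1$, define

$$
Y_{\lambda i}=c_1Z_\lambda/\sqrt{k_\lambda}\qquad(\lambda\in I',\ 1\le i\le k_\lambda).
$$

This vector is subgaussian, and its coordinates are bounded by $1$ because $|\delta_\lambda|\le Ca_\lambda$. The linear map $x\mapsto(k_\lambda^{-1/2}\sum_ix_{\lambda i})_\lambda$ sends $Y$ to $(c_1Z_\lambda)_{\lambda\in I'}$. It sends $\omega$ to a vector $B$ of independent normalized sums of signs.

We have $|B_\lambda|\le\sqrt{2n}\,a_\lambda$ and $\Pr(|B_\lambda|\ge z)\le2e^{-z^2/2}$. So $|B_\lambda|/\sqrt n$ is stochastically dominated by $C(\bar\Gamma_\lambda+\Gamma_{n,\lambda})$, where $\bar\Gamma_\lambda=\min(a_\lambda,n^{-1/2})$.

For $\lambda\in I\setminus I'$ we have the deterministic bound $|\delta_\lambda|\le C\bar\Gamma_\lambda$. Replace these coordinates by their bounds, and apply Lemma 4 to the others. Sign invariance and monotonicity of $\Phi$ give

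$$
E\Phi(\delta)\le E\Phi\big(C(\bar\Gamma+\Gamma_n)\big)\le\tfrac12\Phi(2C\bar\Gamma)+\tfrac12E\Phi(2C\Gamma_n).
$$

Since $\bar\Gamma_\lambda\le CE\Gamma_{n,\lambda}$, Jensen's inequality bounds the right-hand side by $E\Phi(C'\Gamma_n)$. □

*Proof of Part 2* Again let $I$ be finite. By (W3) there is a constant $\kappa'>0$ such that $p_\theta=1+\sum_I\theta_\lambda\psi_\lambda$ belongs to $\mathcal P_0$ for all $\theta$ in the box

$$
|\theta_\lambda|\le b_\lambda:=\kappa'a_\lambda\qquad(\lambda\in I).
$$

Call $\lambda$ *regular* if

$$
\sup_\theta|\mathbb P_n(\psi_\lambda/p_\theta)|\le C_1\max(b_\lambda,n^{-1/2})\quad\text{and}\quad\mathbb P_n\psi_\lambda^2\le C_1 .
$$

This property depends only on the sample. Under any $p_0\in\mathcal P_0$, (W2) gives $|\mathbb P(\psi_\lambda/p_\theta)|\le Ca_\lambda$. Also $a_\lambda\psi_\lambda/p_\theta\in C\,\mathcal U(Q_\lambda)$, so Lemma 1 gives $E\sup_\theta|\xi(\psi_\lambda/p_\theta)|\le Cn^{-1/2}$. By Markov's inequality we can fix $C_1\ge1$ so that each $\lambda$ is regular with probability at least $\frac12$.

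Give $\theta$ the prior density proportional to $\exp(-C_1n|\theta|^2)$ on the box. Fix a sample and a regular index $\lambda$, and write $b=b_\lambda$. Given the other coordinates, the posterior density of $\theta_\lambda$ is proportional to $e^{-V}$ on $[-b,b]$, where

$$
V'(x)=2C_1nx-n\,\mathbb P_n(\psi_\lambda/p_\theta),\qquad 2C_1n\le V''\le Cn .
$$

Suppose first that $b\ge n^{-1/2}$. Then $V'(-b/2)\le0\le V'(b/2)$, so $V'$ vanishes at some $x_*\in[-b/2,b/2]$. The posterior density is therefore at least $c\sqrt n\exp(-Cn(x-x_*)^2)$ on $[-b,b]$. For $0<z\le b/4$, both intervals $x_*\pm[z,z+n^{-1/2}/4]$ lie in $[-b,b]$. One of them is at distance at least $z$ from $T_\lambda$.

If instead $b<n^{-1/2}$, then $|V'|\le C\sqrt n$. The posterior density is then at least $c/b$ on $[-b,b]$.

In both cases there is a constant $\pi_0\in(0,1)$ such that

$$
\Pr\big(|\theta_\lambda-T_\lambda|\ge z\ \big|\ \text{sample},\ (\theta_\mu)_{\mu\ne\lambda}\big)\ge\pi_0e^{-Cnz^2}\qquad(0<z\le b/4).
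$$

Recall that $\Pr(|g_\lambda|\ge x)\le e^{-x^2/2}$. So, for a small constant $c_2\le\kappa'/4$, this conditional law of $|\theta_\lambda-T_\lambda|$ stochastically dominates $c_2\beta_\lambda\Gamma_{n,\lambda}$. Here $\beta_\lambda$ is an independent Bernoulli variable with mean $\pi_0$.

The domination persists if we condition only on the sample and on the coordinates preceding $\lambda$ in a fixed ordering of $I$. By successive quantile coupling, the vector $(|\theta_\lambda-T_\lambda|)_{\lambda\in I}$ stochastically dominates, given the sample, the vector

$$
\big(c_2\,1\{\lambda\text{ regular}\}\,\beta_\lambda\Gamma_{n,\lambda}\big)_{\lambda\in I},
$$

in which the $\beta_\lambda$ and $\Gamma_{n,\lambda}$ are independent of each other and of the sample.

Apply $\Phi$, and use Jensen's inequality conditionally on $\Gamma_n$. This shows that the Bayes risk of $T$ is at least $E\Phi(\frac12c_2\pi_0\Gamma_n1_I)$. The constants do not depend on $I$, so we may let $I\uparrow\Lambda$.

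Finally, (3) follows by applying Part 1 to the loss $\Phi(\frac cC\,\cdot)$. □

#### 4.3.3 Proof of Theorem 3

For $J\subseteq\Lambda$ write $\Pi_Jf=\sum_{\lambda\in J}f_\lambda\psi_\lambda$. Since $p_0$ is bounded above and below, $\operatorname{Var}_{\mathbb P}f\asymp\sum_\lambda f_\lambda^2$. A pregaussian class is totally bounded for the intrinsic distance. Hence $\sup_{\mathcal F}\sum f_\lambda^2<\infty$, and $\sup_{\mathcal F}\|\Pi_{\Lambda\setminus I}f\|_2\to0$ as the finite set $I$ increases to $\Lambda$.

By unconditionality, $\Pi_Jf=(f-f')/2$ for some $f'\in\mathcal F$. Uniform continuity of $\mathbb G$ and integrability of Gaussian suprema therefore give

$$
\sup_{J\subseteq\Lambda\setminus I}E\sup_{f\in\mathcal F}|\mathbb G(\Pi_Jf)|\to0\qquad(I\uparrow\Lambda). \tag{18}
$$

Consider the unconditional convex loss $\Phi_I(x)=\sup_{\mathcal F}\sum_{\lambda\notin I}|f_\lambda x_\lambda|$. For finite $J$, unconditionality and the Sudakov–Fernique inequality give

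$$
E\sup_{\mathcal F}\sum_{\lambda\in J}|f_\lambda g_\lambda|=E\sup_{\mathcal F}\sum_{\lambda\in J}f_\lambda g_\lambda\le CE\sup_{\mathcal F}\mathbb G(\Pi_Jf).
$$

So $E\Phi_I(g)\to0$ by (18). Part 1 of Theorem 2 now yields

$$
\sup_nE\sup_{f\in\mathcal F}|\hat\nu_n(f)-\hat\nu_n(\Pi_If)|\le CE\Phi_I(g)\to0. \tag{19}
$$

By (8), $\|\delta\|_2\to0$ in probability, and

$$
0\le S(\delta)\le\xi(\delta/\hat p_n)\le C\sum_\lambda\min(\|\delta\|_2,a_\lambda)\,|\xi_\lambda|.
$$

Since $t>d/2$, we have $\sum a_\lambda<\infty$, so the right-hand side is $o_{\mathbb P}(n^{-1/2})$. By (7) and (10), $\sqrt n(\delta_\lambda-\xi_\lambda)\to0$ in probability for each fixed $\lambda$.

The finite-dimensional central limit theorem thus gives $\hat\nu_n\circ\Pi_I\rightsquigarrow\mathbb G\circ\Pi_I$ in $\ell^\infty(\mathcal F)$ for every finite $I$. Together with (18) and (19), this proves the theorem. □

#### 4.3.4 Proof of Proposition 1

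Let $e_k(x)=\prod_i\sqrt2\cos(\pi k_ix_i)$ for $k\in\{1,2,\dots\}^d$, and let $s=3\sqrt{A/n}$. For large $n$, the density $1+se_k$ belongs to $\mathcal P_0$ whenever $|k|\le c_An^{1/(2t)}$.

By hypothesis, the means of $\int e_kT_n$ under $1+se_k$ and under $1$ differ by at least $\sqrt{A/n}$. The $\chi^2$-divergence between the two laws of the sample is $(1+s^2)^n-1\le e^{9A}$. By Cauchy–Schwarz, the variance of $\int e_kT_n$ under $p_0=1$ is at least $Ae^{-9A}/n$. Sum over these $k$ and use Bessel's inequality. □

#### 4.3.5 Proof of Theorem 4

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\partial^t\varphi\|_2=1$. For $k\ge1$ let

$$
u_k(x)=2^{-k(t-1/2)}\varphi(2^kx-1).
$$

These functions have disjoint supports, and $\|\partial^tu_k\|_2=1$. For small $\eta>0$, the density $p_0=1+\eta\sum_ku_k/k$ satisfies $\inf p_0>\zeta$ and $\|p_0\|_{t,2}<D$.

Given $n$, choose $k$ so that $h=2^{-k}\asymp n^{-1/(2t+1)}$. Write $u=u_k$ and $\delta=\tilde p_n-p_0$. By [13, Proposition 6], $\|\delta\|_2=O_{\mathbb P}(h^t)$ and $\|\delta\|_\infty\to0$ almost surely. We may therefore work on the event $\inf\tilde p_n>\zeta$. For $v$ with $\int v=0$ put

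$$
S(v)=\mathbb P_n(v/\tilde p_n)=\xi(v/\tilde p_n)-\int v\delta/\tilde p_n .
$$

Let $\|S\|'$ be the supremum of $|S(v)|$ over such $v$ with $\|v\|_{t,2}\le1$.

*Step 1: $h^{2t}=O_{\mathbb P}(\|S\|')$.* Fix $A\ge1$ and let $J=\lceil A/h\rceil$. For $0\le i<J$ put $\varphi_i=\sqrt J\varphi(J\cdot-i)$.

For large $n$, the variable $\xi(\varphi_i)$ has second moment at least $c/n$ and fourth moment at most $C/n^2$. Hence $E|\xi(\varphi_i)|\ge c/\sqrt n$. By the Efron–Stein inequality, $\sum_i|\xi(\varphi_i)|$ has variance at most $CJ/n$. This sum therefore exceeds $cJ/\sqrt n$ with probability tending to one.

The function $f=J^{-t-1/2}\sum_i\operatorname{sgn}(\xi(\varphi_i))\varphi_i$ satisfies $\|f\|_{t,2}\le C$ and $\|f\|_2\le CJ^{-t}$. Since the Sobolev space is an algebra, $v=\tilde p_n(f-\int f\tilde p_n)$ satisfies $\|v\|_{t,2}\le C$, and $\int v=0$. With probability tending to one,

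$$
S(v)=\xi(f)-\int f\delta\ge J^{-t}\big(c\sqrt A\,h^t-C\|\delta\|_2\big).
$$

Here $c$ and $C$ do not depend on $A$. Taking $A$ large proves the claim.

*Step 2.* Let $E_n$ be the event $\|\delta\|_r<n^{-t_r/(2t+1)}(\log n)^{-2}$. On it, $\|\delta\|_r\le Ch^{t_r}/k^2$. Let $r'$ be the exponent conjugate to $r$. Since $\|\partial^{2t}u\|_{r'}\le Ch^{-t_r}$, integration by parts gives, on $E_n$,

$$
\int\partial^t\tilde p_n\,\partial^tu=\frac\eta k+(-1)^t\int\delta\,\partial^{2t}u\ge\frac\eta k-\frac C{k^2}.
$$

Also $\|\partial^t\tilde p_n\|_2\le D$ and $\sum_{\alpha<t}\|\partial^\alpha u\|_2\le Ch$. So for large $n$, the one-sided derivative of $\|\cdot\|_{t,2}$ at $\tilde p_n$ in the direction $-u$ is at most $-\eta/(2Dk)$.

It follows that $-u\pm\frac{\eta}{4Dk}v$ is a feasible direction whenever $\int v=0$ and $\|v\|_{t,2}\le1$. Maximality gives $\|S\|'\le Ck\,S(u)$ on $E_n$.

We now bound $S(u)$. On $E_n$,

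$$
\Big|\int u\delta/\tilde p_n\Big|\le C\|u\|_{r'}\|\delta\|_r\le Ch^{2t}/k^2 .
$$

Moreover $\|\partial(u/\tilde p_n)\|_2\le Ch^{t-1}$, so another integration by parts gives

$$
|\xi(u/\tilde p_n)|\le Ch^{t-1}\Big(\int_h^{2h}\xi((h,x])^2dx\Big)^{1/2}=O_{\mathbb P}(h^tn^{-1/2})=O_{\mathbb P}(h^{2t+1/2}).
$$

Hence $1_{E_n}\|S\|'=o_{\mathbb P}(h^{2t})$. By Step 1, $\Pr(E_n)\to0$. □

### 4.4 Proofs for Sect. 3

*Proof of Corollary 2* Put $k_j=1$ if $r<\infty$ and $k_j=\sqrt{1+j}$ if $r=\infty$. Define

$$
A_j=2^{-jd/r}\|(\Gamma_{n,\lambda})_{\lambda\in\Lambda_j}\|_{\ell^r},\qquad\mu_j=\min\big(2^{-j(t+d/2)},\ k_j/\sqrt n\big).
$$

By Gaussian concentration, $Z=\sup_jk_j^{-1}2^{-jd/r}\|(g_\lambda)_{\lambda\in\Lambda_j}\|_{\ell^r}$ is integrable. We have $A_j\le C(1+Z)\mu_j$ and $EA_j\ge c\mu_j$. Using Jensen's inequality for the lower bound,

$$
E\|\Gamma_n\|_{s,r,q}\asymp\big\|(2^{j(s+d/2)}\mu_j)_j\big\|_{\ell^q}.
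$$

Split the sequence at the level where the two terms in $\mu_j$ are of equal order. This gives the entries of the table, and Theorem 2 applies. □

*Proof of Corollary 3* Choose a wavelet basis regular enough to characterize $B^s_{1,\infty}(\Omega)$, a space into which $B^s_{r,q}(\Omega)$ embeds. It suffices to treat the class of all $f$ with

$$
\sum_{\lambda\in\Lambda_j}|f_\lambda|\le2^{-j(s-d/2)}\quad\text{for all }j.
$$

This is an unconditional subset of $L^2$. Since $E\max_{\Lambda_j}|\mathbb G(\psi_\lambda)|\le C\sqrt{1+j}$ and $s>d/2$, the series $\sum f_\lambda\mathbb G(\psi_\lambda)$ converges uniformly on the class, almost surely. The class is therefore pregaussian, and Theorem 3 applies. □
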